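\documentclass{article}
\usepackage[ruled,vlined,algo2e,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The complexity of inexact strategy iteration for reachability games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strategy iteration for deterministic concurrent reachability games with $N$
non-terminal positions and $m$ actions is known to need $2^{m^{\Theta(N)}}$
iterations in the worst case. We study how far this lower bound extends when
each update is only required to secure a fraction $1-\delta$ of the best
one-step gain. We start from the uniform strategy and count iterations in the
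real number model. For $2^{-(m-1)m^{N-1}}\le\delta\le 1/2$, we prove that every
such implementation needs at least $1/(2m\delta)$ iterations in the worst case
to reach error $1/4$. We then show by example that the logarithm of this bound
is tight up to factors and terms polynomial in $m$ and $N$. If the local linear
programs are solved by stopping on the central path at relative gap $\delta$,
then error $\epsilon$ is reached on every game within
$(m/\delta)^{O((mN)^3)}\log(1/\epsilon)$ iterations. Thus, for fixed $m$, a
doubly exponential lower bound holds for all implementations if and only if
$\delta$ is doubly exponentially small.
\end{abstract}

\section{Introduction}
\subsection{Statement of problem and overview of results}

By a \emph{game} we mean a finite deterministic concurrent reachability game
\cite{Everett,AHK}. It has non-terminal positions $1,\dots,N$ and two terminal
positions, TRAP${}=0$ and GOAL${}=N+1$. At a non-terminal position $i$, Player~I
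and Player~II simultaneously pick actions $a,b\in\{1,\dots,m\}$, where $m\ge2$,
and play follows a pointer to position $\pi(i,a,b)$. Player~I wins if GOAL is
ever reached. We write $v^*$ for the vector of values of the positions.

A \emph{stationary strategy} $x$ of Player~I consists of a distribution $x_i$ on
the actions at each position. Let $v_i(x)$ be the winning probability that $x$
guarantees from position $i$. The strategy is \emph{$\epsilon$-optimal} if
$v_i(x)\ge v_i^*-\epsilon$ for all $i$. Inequalities between vectors are meant
coordinatewise.

A \emph{valuation} is a vector $v\in\mathbb R^N$, extended by $v_0=0$ and
$v_{N+1}=1$. It turns position $i$ into the matrix game
$A_i(v)=(v_{\pi(i,a,b)})_{a,b}$. The \emph{gain} of $p\in\mathbb R^m$ against
column $b$ is
\[
 s_{ib}(p,v)=\sum_a p_a\,(v_{\pi(i,a,b)}-v_i),
\]
and $s_i(p,v)$ is the vector of these $m$ gains. The largest gain that a
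distribution can secure against all columns is $g_i(v)=\val A_i(v)-v_i$. We let
$I_i(v)$ be the polytope of distributions $p$ with $s_i(p,v)\ge0$.

\begin{center}
\begin{minipage}{0.85\linewidth}
\begin{algorithm2e}[H]
\caption{Strategy iteration with an unspecified update rule\label{alg}}
$x^1:=$ the uniform strategy\;
\For{$t=1,2,\dots$}{
 $v^t:=v(x^t)$\;
 \For{$i=1,\dots,N$}{
  \eIf{$g_i(v^t)>0$}{
   choose $x^{t+1}_i\in I_i(v^t)$\;
  }{
   $x_i^{t+1}:=x_i^t$\;
  }
 }
}
\end{algorithm2e}
\end{minipage}
\end{center}

A \emph{run} is an execution of Algorithm~\ref{alg}. Standard strategy iteration
\cite{HK,CAH} always chooses a maximin strategy of $A_i(v^t)$. Hansen,
Ibsen-Jensen and Miltersen \cite{HIM} proved that it then needs
$2^{m^{\Omega(N)}}$ iterations to reach any non-trivial approximation, and that
$(1/\epsilon)^{m^{O(N)}}$ iterations suffice for error $\epsilon$. As they do,
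we work in the real number model.

Their hard instances are the Generalized Purgatory games $P(N,m)$, which extend
the games of Hansen, Kouck\'y and Miltersen \cite{HKM}. The pointers are
\[
 \pi(i,a,b)=\begin{cases} i+1&\text{if }a=b,\\ 1&\text{if }a<b,\\
 \text{TRAP}&\text{if }a>b,\end{cases}
\]
and every non-terminal position has value $1$. The proof in \cite{HIM} follows
the exact sequence of maximin strategies. It leaves open whether the doubly
exponential behavior belongs to local improvement in general or only to this
sequence.

Call a run \emph{$\delta$-accurate} if every distribution that it chooses has
gain at least $(1-\delta)g_i(v^t)$ against every column. The error is thus
measured relative to the available gain, and $\delta=0$ is the standard
algorithm. We place no other restriction on the choices. They may depend on the
whole game, on its solution and on the history of the run. Our first result
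extends the lower bound to all such runs.

\begin{theorem}\label{thm-lower}
Let $0\le\delta<1$. Every $\delta$-accurate run on $P(N,m)$ satisfies, for all
$t\ge1$,
\[
 1-v_1^t\ \ge\ \Bigl((1-\delta)^t\,(2mt)^{-1/(m-1)}\Bigr)^{1/m^{N-1}}.
\]
Hence, if $0<\delta\le1/2$, $0<\epsilon<1$ and $x^t$ is $\epsilon$-optimal, then
\[
 t\ \ge\ \min\Bigl\{\frac{m^{N-1}\ln(1/\epsilon)}{4\delta},\
 \frac1{2m}\,(1/\epsilon)^{(m-1)m^{N-1}/2}\Bigr\}.
\]
\end{theorem}

For constant $\delta$ this is only singly exponential, and only logarithmic in
$1/\epsilon$. One might suspect that the loss comes from allowing runs that know
the solution. Our main result shows that simple local rules already achieve
both savings, on every game.

Say that $p\in I_i(v)$ is \emph{$\gamma$-central} if
\[
 p\ge\gamma p'\quad\text{and}\quad s_i(p,v)\ge\gamma\, s_i(p',v)
 \qquad\text{for all }p'\in I_i(v).
\]
A run is $\gamma$-central if all its choices are. For example, when $m=2$ the
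set $I_i(v)$ is an interval, and its midpoint is $1/2$-central.

\begin{theorem}\label{thm-upper}
Let $0<\gamma,\epsilon\le1/2$. On every game, every $\gamma$-central run reaches
an $\epsilon$-optimal strategy within
\[
 (1/\gamma)^{O((mN)^3)}\log(1/\epsilon)
\]
iterations. The implied constant is absolute. On $P(N,m)$, every
$\gamma$-central run needs at least $m^{N-1}\log(1/\epsilon)/\log(1/\gamma)$
iterations.
\end{theorem}

A choice can be both accurate and central. In Lemma~\ref{lem-rules} we show that
the point with duality gap $\delta g_i(v)$ on the central path of the maximin
linear program is $\delta$-accurate and $\delta/(4m)$-central. We also give a
rule that needs only $2m+1$ linear programs per position. Both rules see nothing
but $A_i(v)$ and $v_i$. So solving the matrix games with an error of one percent,
in either of these ways, makes strategy iteration singly exponential.

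\begin{corollary}\label{cor}
Let $T(N,m,\delta)$ be the least $t$ such that every game with $N$ non-terminal
positions and $m$ actions has a $\delta$-accurate run that reaches a
$1/4$-optimal strategy within $t$ iterations. If
$2^{-(m-1)m^{N-1}}\le\delta\le1/2$, then
\[
 \frac1{2m\delta}\ \le\ T(N,m,\delta)\ \le\ (m/\delta)^{O((mN)^3)}.
\]
\end{corollary}

The function $T$ is non-increasing in $\delta$. Hence, for fixed $m$ and
$\delta=\delta(N)\le1/2$, we have $T\ge2^{2^{\Omega(N)}}$ if and only if
$\delta\le2^{-2^{\Omega(N)}}$. We do not determine the exact power of $1/\delta$
for general games. On binary Purgatory, the exponential rate in
Theorem~\ref{thm-lower} is exact.

\begin{theorem}\label{thm-binary}
Let $0<\delta\le1/2$. On $P(N,2)$, always choose $1-2\delta$ times the maximin
strategy plus $2\delta$ times the midpoint of $I_i(v^t)$. This run is
$\delta$-accurate and satisfies $1-v_1^t\le6(1-\delta)^{t/2^{N-1}}$ for all
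$t\ge1$.
\end{theorem}

The difference is visible on small games. In the experiment reported in
\cite{HIM}, standard strategy iteration on $P(7,2)$ reached valuation $0.248$
after $10^8$ iterations. By Theorem~\ref{thm-binary}, the midpoint rule exceeds
$0.99$ after $600$ iterations.

Our results concern the limits of the lower bound for strategy iteration, and
do not improve the complexity of approximating values. Oliu-Barton \cite{OB}
gave a singly exponential algorithm for that problem. Polynomial time algorithms
were recently given by Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT}
and by Peng (see \cite{Mil}). We know of no earlier local update rule for
concurrent strategy iteration with a singly exponential bound. The exponent
$(m-1)m^{N-1}$ is known to govern the \emph{patience} of near-optimal strategies
in $P(N,m)$, that is, the reciprocal of their smallest positive probability. See
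Miltersen \cite[Appendix~A]{Mil}, and Ibsen-Jensen \cite{IJ} for $m=2$. What
Theorem~\ref{thm-lower} adds is the control of arbitrary inexact runs.

\subsection{Overview of proof techniques}

The lower bound uses the idea from \cite{HIM} that the first position of
$P(N,m)$ is the bottleneck. We replace the exact description of the run by a
one-step inequality at that position. The inequality holds for every
$\delta$-accurate choice, and it does not require us to identify the best
replies of Player~II.

Theorem~\ref{thm-upper} takes more work. With one position, standard strategy
iteration is the Dinkelbach-type method of Crouzeix, Ferland and Schaible
\cite{CFS}, and a central rule is a method of centers \cite{Huard,BG}. In that
case the polytopes $I_1(v^t)$ are nested, so their size measures progress. With
several positions they can move, collapse and grow again. We argue instead in
three steps.
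\begin{enumerate}
\item In a central run, probabilities and suitably weighted gains can only decay
slowly. Since they are bounded, they cannot often jump upwards. We call an
iteration without such a jump \emph{regular}.
\item In a regular iteration, linear programming duality gives a strategy of
Player~II that certifies the following. Changing the probabilities of Player~I
by factors of at most two cannot gain more than a singly exponential multiple of
what the run has recently gained. So a slow run is on a plateau.
\item The heights of plateaus cluster around singly exponentially many numbers.
The run approaches and leaves each of these numbers at a geometric rate.
\end{enumerate}
The first two steps use the determinantal form of the payoff due to Attia and
Oliu-Barton \cite{AO}. The third is a quantitative Sard-type statement in the
spirit of Kurdyka, Orro and Simon \cite{KOS}. It borrows the idea of following
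the flattest point of each level set from D'Acunto and Kurdyka \cite{DK}.

\section{Theorems and Proofs}

We use two standard facts about Markov decision processes. Against a stationary
strategy $x$, Player~II has a pure stationary reply that is best from all
positions. Moreover,
\begin{equation}\label{bellman}
 \min_b s_{ib}(x_i,v(x))=0\qquad\text{for all }i.
\end{equation}
In particular, $x_i\in I_i(v(x))$ and $g_i(v(x))\ge0$. It follows that every
$\gamma$-central run satisfies
\begin{equation}\label{slow}
 x_i^{t+1}-\gamma x_i^t\ge0\quad\text{and}\quad
 s_i(x_i^{t+1}-\gamma x_i^t,\,v^t)\ge0
\end{equation}
at all positions, including those that are not updated. All strategies of such
a run are therefore \emph{fully mixed}: every action has positive probability.

\subsection{Inexact strategy iteration on Generalized Purgatory}

For $0<u<1$, let $B_u$ be the $m\times m$ matrix with $1$ on the diagonal, $1-u$
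above it and $0$ below it. We recall its solution from \cite{HIM} in a form that
suits us. Write $p_{\ge b}=\sum_{a\ge b}p_a$. The payoff of a distribution $p$
against column $b$ is
\[
 1-u+(u\,p_{\ge b}-p_{\ge b+1}).
\]
The terms in parentheses, weighted by $u^{m-b}$, sum to $u^m$ for every $p$. For
the distribution $p^*$ with $p^*_{\ge b}=(u^{b-1}-u^m)/(1-u^m)$, they all equal
$\kappa(u)=u^m(1-u)/(1-u^m)$. Hence $p^*$ is maximin and
\[
 \val B_u=1-u+\kappa(u)=\frac{1-u}{1-u^m}.
\]

Let $x$ be a fully mixed strategy in $P(N,m)$ and let $v=v(x)$. All $v_i$ are
positive, and column~$1$ gives $v_i\le x_{i1}v_{i+1}<v_{i+1}$. Put
\[
 u_i=1-v_1/v_{i+1}\qquad(0\le i\le N).
\]
Then $u_0=0$, $u_N=1-v_1$, and $A_i(v)=v_{i+1}B_{u_i}$ for $i\ge1$. When $x=x^t$
we write $u_i^t$.

\begin{lemma}\label{lem-chain}
For fully mixed $x$ we have $u_1\ge1-x_{11}$ and $u_{i-1}\le u_i^m$ for
$1\le i\le N$. In particular, $1-v_1\ge u_1^{1/m^{N-1}}$.
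\end{lemma}
\begin{proof}
The first claim restates $v_1\le x_{11}v_2$. For the second, $g_i(v)\ge0$ gives
$v_i\le v_{i+1}\val B_{u_i}=v_1/(1-u_i^m)$, that is, $1-u_{i-1}\ge1-u_i^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Suppose that $x^t$ is fully mixed. A distribution with $p_b=0$ has gain at most
$v^t_1-v^t_i\le0$ against column $b$ at position $i$. All gains of a
$\delta$-accurate choice are positive. So every $x^t$ is fully mixed, by
induction.

Let $u=u_1^t$ and $p=x_1^{t+1}$. At position $1$, the gain of $p$ against column
$b$ is $v_2^t(u\,p_{\ge b}-p_{\ge b+1})$, and $g_1(v^t)=v_2^t\kappa(u)>0$.
Therefore
\[
 u\,p_{\ge b}\ \ge\ p_{\ge b+1}+(1-\delta)\kappa(u)\qquad(1\le b\le m).
\]
Downward induction on $b$ gives $p_{\ge b}\ge(1-\delta)p^*_{\ge b}$. By
Lemma~\ref{lem-chain},
\[
 u_1^{t+1}\ \ge\ p_{\ge2}\ \ge\ (1-\delta)\frac{u-u^m}{1-u^m}
 =\frac{(1-\delta)u}{1+\rho},\qquad\text{where }
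 \rho=\frac{u^{m-1}}{1+u+\dots+u^{m-2}}.
\]
Since $(m-1)\rho\le1$, we have
$(1+\rho)^{m-1}\le1+2(m-1)\rho\le1+2mu^{m-1}$. So the numbers
$\alpha_t=(u_1^t)^{-(m-1)}$ satisfy
\[
 \alpha_{t+1}\le(1-\delta)^{-(m-1)}(\alpha_t+2m).
\]
Also $\alpha_1\le(1-1/m)^{-(m-1)}\le e\le2m$. It follows that
$\alpha_t\le2mt(1-\delta)^{-(m-1)t}$, and Lemma~\ref{lem-chain} gives the first
claim.

If $1-v_1^t\le\epsilon$, then one of $(1-\delta)^t$ and $(2mt)^{-1/(m-1)}$ is at
most $\epsilon^{m^{N-1}/2}$. The second claim follows, since
$1-\delta\ge e^{-2\delta}$ for $0\le\delta\le1/2$.
\end{proof}

Lemma~\ref{lem-chain} also gives the lower bound in Theorem~\ref{thm-upper}. By
\eqref{slow}, a $\gamma$-central run has
$1-x^t_{11}\ge\gamma^{t-1}(1-1/m)\ge\gamma^t$, and so
$1-v_1^t\ge\gamma^{t/m^{N-1}}$.

\begin{proof}[Proof of Theorem~\ref{thm-binary}]
The midpoint is $1/2$-central, so its gains are at least $g_i(v^t)/2$. Hence the
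run is $\delta$-accurate, and its strategies are fully mixed as above.

Describe a distribution $p$ at position $i$ by $c=1-(1-u_{i-1})p_1$, which ranges
over $[u_{i-1},1]$. Up to the common factor $v_{i+1}/(1-u_{i-1})$, its two gains
are $u_i-c$ and $cu_i-u_{i-1}$. For $p=x_i$, equation \eqref{bellman} therefore
says that
\begin{equation}\label{binary}
 u_i=\max\{c,\ u_{i-1}/c\}.
\end{equation}
For fixed $p$, the right side is non-decreasing in $u_{i-1}$.

The set $I_i(v)$ is the interval $u_{i-1}/u_i\le c\le u_i$. The maximin point
lies at a fraction $u_i/(1+u_i)\le1/2$ of its length from the upper end. Our rule
thus picks a point $c$ at a fraction between $\delta$ and $1/2$ from that end.
This includes the case $g_i(v)=0$, where the interval is a single point. The
inequality of arithmetic and geometric means and Lemma~\ref{lem-chain} give
\[
 \sqrt{u^t_{i-1}}\ \le\ c\ \le\ (1-\delta)u^t_i+\delta\sqrt{u^t_{i-1}}\ \le\ u^t_i.
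\]
If $u_{i-1}^{t+1}\le u_{i-1}^t$, then \eqref{binary} and monotonicity give
$u_i^{t+1}\le c\le u_i^t$. By induction on $i$, we obtain
\[
 u_i^{t+1}\le(1-\delta)u^t_i+\delta\sqrt{u^t_{i-1}}\qquad(1\le i\le N).
\]

We claim that $u_i^t\le6(1-\delta)^{t/2^{i-1}}$. This is clear for $t=1$ and for
$i=1$. For $i\ge2$, the induction step follows from
$6(1-\delta)+\sqrt6\,\delta\le6\sqrt{1-\delta}$. This inequality holds at
$\delta=0$ and $\delta=1/2$, and by concavity in between. Taking $i=N$ completes
the proof.
\end{proof}

\subsection{Update rules that are both accurate and central}

Fix a position $i$ and a valuation $v$ with $g=g_i(v)>0$. Abbreviate $s_i(p,v)$
to $s(p)$ and $I_i(v)$ to $I$.

\begin{lemma}\label{lem-rules}
Let $0<\delta\le1/2$. Each of the following distributions has gain at least
$(1-\delta)g$ against every column and is $\delta/(4m)$-central.
\begin{enumerate}
\item[(a)] The distribution $(1-\delta)p^*+\delta\bar p$. Here $p^*$ is maximin,
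and $\bar p$ is the average of $2m$ points of $I$, one maximizing each of the
functions $p_a$ and $s_b(p)$ over $I$.
\item[(b)] The distribution $p$ in the pair $(p,\lambda)$ that maximizes
\[
 \lambda+\beta\sum_b\ln(s_b(p)-\lambda)+\beta\sum_a\ln p_a,
 \qquad\text{where }\beta=\delta g/(2m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $2m$ functions are linear and non-negative on $I$. So $\bar p$ attains at
least a fraction $1/(2m)$ of the maximum of each, and both claims follow.

(b) The objective tends to $-\infty$ at the boundary of its domain and as
$\lambda\to-\infty$, so a maximizer exists. Put $q_b=\beta/(s_b(p)-\lambda)$. The
first-order conditions say that $q$ is a distribution and that, for some number
$\nu$,
\begin{equation}\label{kkt}
 q\cdot s(p')+\beta\sum_a p'_a/p_a=\nu\qquad\text{for all distributions }p'.
\end{equation}
Taking $p'=p$ gives $\nu=\lambda+\delta g$. Taking $p'$ maximin gives $\nu\ge g$.
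Thus $s_b(p)>\lambda\ge(1-\delta)g$ for all $b$. Also $\lambda\le g$, so
$\nu/\beta\le4m/\delta$.

For $p'\in I$, every term on the left of \eqref{kkt} is non-negative. Hence
$p'_a\le(\nu/\beta)p_a$ and $s_b(p')\le\nu/q_b\le(\nu/\beta)s_b(p)$.
\end{proof}

Corollary~\ref{cor} follows from this lemma and Theorems~\ref{thm-lower}
and~\ref{thm-upper} with $\epsilon=1/4$. It remains to prove the upper bound in
Theorem~\ref{thm-upper}.

\subsection{The complexity of central runs}

Fix a game and a $\gamma$-central run, with $\gamma\le1/2$. We first normalize
the game. List positions one at a time, admitting a position when each of its
columns has a pointer to GOAL or to a listed position. Every position that is
left over has a column pointing only to left-over positions and TRAP. These
positions have value $0$, and replacing them by TRAP does not affect the run
elsewhere. If no position remains, there is nothing to prove. After renumbering,
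we may therefore assume:
\begin{equation}\label{normal}
 \text{each column at position $i$ has a pointer to GOAL or to one of
 $1,\dots,i-1$.}
\end{equation}
Then play ends with probability one whenever Player~I uses a fully mixed
stationary strategy and Player~II uses a stationary strategy.

We add an artificial initial valuation
\[
 v_i^0=-\sum_{k=1}^i m^{N-k+1}\qquad(1\le i\le N).
\]
For $t\ge0$, define
\[
 r^t_{ib}=s_{ib}(x_i^{t+1},v^t),\qquad z_t=\sum_{i=1}^N v_i^t,\qquad
 H_t=\sum_{k=0}^{t-1}2^{-(t-k)}(z_{k+1}-z_k).
\]
The number $H_t$ measures the recent progress of the run.

For $t\ge1$ we have $0\le r^t_{ib}\le1$. We also have $r^0_{ib}\ge1$. Indeed, by
\eqref{normal}, one pointer in column $b$ increases $v^0$ by at least
$m^{N-i+1}$. Each of the other $m-1$ pointers decreases it by at most
$(m^{N-i+1}-m)/(m-1)$, and $x^1$ is uniform.

Let $F(v)_i=\val A_i(v)$ be the value iteration operator. By
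\cite[Theorem~5]{HIM}, there is a positive integer
$M\le(2/\epsilon)^{m^{O(N)}}$ such that $F^M(0)_i\ge v_i^*-\epsilon/2$ for all
$i$. Put $\eta=\gamma\epsilon/(2M)$.

\begin{lemma}\label{lem-progress}
For $t\ge1$ we have $v_i^{t+1}\ge v_i^t+\gamma g_i(v^t)\ge v_i^t$. If $x^t$ is
not $\epsilon$-optimal, then $z_{t+1}-z_t\ge\eta$.
\end{lemma}
\begin{proof}
Let a best reply to $x^{t+1}$ play $b_i$ at position $i$, and let $P$ be the
resulting transition matrix on the non-terminal positions. Then
$v^{t+1}-v^t=\sum_{k\ge0}P^k\,(r^t_{ib_i})_i$. Comparing a central choice with a
maximin strategy shows that $r^t_{ib_i}\ge\gamma g_i(v^t)\ge0$. This proves the
first claim.

The operator $F$ is monotone, and $F(v+c\mathbf1)\le F(v)+c\mathbf1$ for
$c\ge0$. With $g=\max_ig_i(v^t)$, this gives
$F^M(0)\le F^M(v^t)\le v^t+Mg\mathbf1$. If $x^t$ is not $\epsilon$-optimal, then
$Mg\ge\epsilon/2$, and the second claim follows from the first.
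\end{proof}

The number $\eta$ may be doubly exponentially small. The following lemma, which
is the core of the proof, allows us to pay only for its logarithm.

\begin{lemma}\label{lem-main}
There is a number $E=(1/\gamma)^{O((mN)^3)}$ with the following property. For
every $T$ there is a set $Z$ of at most $E$ real numbers such that
$\dist(z_t,Z)\le EH_t$ for at least half of the $t\in\{1,\dots,T\}$.
\end{lemma}

We derive the theorem from the lemma first, and prove the lemma in the next two
subsections.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-upper}]
Suppose that $x^T$ is not $\epsilon$-optimal. By Lemma~\ref{lem-progress}, no
earlier strategy is. Since also $z_1-z_0\ge1$, we have
\[
 \eta/2\le H_t\le z_t-z_0\le3Nm^N\qquad(1\le t\le T).
\]
Put $\hat z_t=z_t-2H_t$. From $2H_{t+1}=H_t+z_{t+1}-z_t$ we get
$\hat z_{t+1}=\hat z_t+H_t$. Let $E'=E+2$. By Lemma~\ref{lem-main}, for at least
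$T/2$ values of $t\le T$ there is a $c\in Z$ with
\begin{equation}\label{near}
 |\hat z_t-c|\le E'(\hat z_{t+1}-\hat z_t).
\end{equation}

Fix $c$. At the times satisfying \eqref{near}, the distance $|\hat z_t-c|$ is at
most $3E'Nm^N$. At most four of these times have $|\hat z_t-c|<\eta$. At each one
with $\hat z_t\le c-\eta$, we have
$c-\hat z_{t+1}\le(1-1/E')(c-\hat z_t)$. At each one with $\hat z_t\ge c+\eta$,
we have $\hat z_{t+1}-c\ge(1+1/E')(\hat z_t-c)$. As $\hat z_t$ is increasing,
there are $O(E'\log(3E'Nm^N/\eta))$ such times in all. Summing over $c\in Z$
gives
\[
 T=O\bigl(EE'\log(3E'Nm^N/\eta)\bigr).
\]
Finally, $\log(1/\eta)\le\log(1/\gamma)+m^{O(N)}\log(1/\epsilon)$.
\end{proof}

\subsection{Slow progress implies a plateau}

We extend the payoff to arbitrary non-negative weights
$x_i,w_i\in\mathbb R^m_{\ge0}$ on the actions of the two players, following the
determinantal approach of \cite{AO}. Let $e_1,\dots,e_N$ be the unit row vectors
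of $\mathbb R^N$, and let $e_0=e_{N+1}=0$. Define a matrix $L$, row by row, and a
vector $f$ by
\[
 L_i=\sum_{a,b}x_{ia}w_{ib}\,(e_i-e_{\pi(i,a,b)}),\qquad
 f_i=\sum_{a,b:\ \pi(i,a,b)=N+1}x_{ia}w_{ib}.
\]
Let $\Delta(x,w)=\det L$, let $C_i(x,w)$ be the sum of column $i$ of the adjugate
$\adj L$, and put
\[
 W(x,w,z)=\sum_iC_i(x,w)f_i-z\,\Delta(x,w).
\]

\begin{lemma}\label{lem-forms}
\begin{enumerate}
\item[(a)] The polynomials $\Delta$ and $W$ are linear in each $x_j$ and in each
$w_j$. The polynomial $C_i$ is linear in each $x_j$ and each $w_j$ with $j\ne i$,
and does not depend on $x_i$ or $w_i$. All coefficients of $\Delta$ and $C_i$ are
non-negative.
\item[(b)] For every valuation $v$,
\begin{equation}\label{identity}
 W(x,w,z)=\sum_iC_i(x,w)\;w_i\cdot s_i(x_i,v)
 +\Bigl(\sum_{i=1}^Nv_i-z\Bigr)\Delta(x,w).
\end{equation}
\item[(c)] If $x$ and $w$ are stationary strategies and $x$ is fully mixed, then
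$\Delta(x,w)>0$ and $W(x,w,z)=\Delta(x,w)(\sum_i\mu_i-z)$, where $\mu_i$ is the
probability of reaching GOAL from $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Row $j$ of $L$ and the number $f_j$ are bilinear in $(x_j,w_j)$, and column $i$
of $\adj L$ consists of the cofactors of row $i$. This gives the linearity
claims. The coefficients of $\Delta$ and $C_i$ are their values at pairs of pure
strategies. There $L=\mathrm{Id}-P$ with $P$ substochastic. For $0\le\lambda<1$,
the matrix $\mathrm{Id}-\lambda P$ has a positive determinant and a non-negative
inverse. Letting $\lambda\to1$ proves (a).

For (b), use $w_i\cdot s_i(x_i,v)=f_i-(Lv)_i$ and
$(\adj L)L=\Delta\,\mathrm{Id}$. In (c), play ends with probability one, so $L$
is invertible and $\mu=L^{-1}f$.
\end{proof}

We first show that a gain, once made, decays slowly.

\begin{lemma}\label{lem-persist}
For $0\le j<t$, all $w\ge0$ and all $i,b$,
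\[
 W(x^t,w,z_j)\ \ge\ \gamma^{N(t-j-1)}\,C_i(x^{j+1},w)\,w_{ib}\,r^j_{ib}.
\]
\end{lemma}
\begin{proof}
For $t=j+1$, apply \eqref{identity} with $v=v^j$ and keep just one of the
non-negative terms. Now let $k\ge j+1$. Write
$x_l^{k+1}=\gamma x_l^k+(x_l^{k+1}-\gamma x_l^k)$ at each position $l$, and
expand $W(x^{k+1},w,z_j)$ by linearity into $2^N$ terms. Every term is
non-negative, by \eqref{slow}, by \eqref{identity} with $v=v^k$, and because
$z_k\ge z_j$. One of the terms is $\gamma^NW(x^k,w,z_j)$. The claim follows by
induction.
\end{proof}

Put $R=\gamma^{-4m^2N^2}$. Call an iteration $t\ge1$ \emph{regular} if
\begin{equation}\label{regular}
 W(x^{t+1},w,z_t)\ \le\ mNR\;W(x^t,w,z_t-H_t)\qquad\text{for all }w\ge0.
\end{equation}

\begin{lemma}\label{lem-regular}
For every $T$, at least half of the iterations $1,\dots,T$ are regular.
\end{lemma}
\begin{proof}
For $t\ge0$, let
\[
 \Pi_t=\prod_{l=1}^N\prod_{a=1}^m\bigl(m\gamma^{-t}x^{t+1}_{la}\bigr).
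\]
By \eqref{slow}, each factor is non-decreasing in $t$. We have $\Pi_0=1$, and
$\Pi_t\le\gamma^{-mNt}$ by the inequality of arithmetic and geometric means. Each
monomial of $C_i$ contains $N-1$ distinct $x$-variables. Hence
\begin{equation}\label{growth}
 C_i(x^{t+1},w)\le\gamma^{(N-1)(t-j)}\,\frac{\Pi_t}{\Pi_j}\,C_i(x^{j+1},w)
 \qquad(0\le j<t).
\end{equation}

Let $\phi_{ib}(t)=(2/\gamma)^t\,\Pi_t\,r^t_{ib}$. Then $\phi_{ib}(0)\ge1$, and
$\phi_{ib}(t)\le\gamma^{-(mN+2)t}\le\gamma^{-2mNT}$ for $1\le t\le T$. Say that
$(i,b)$ \emph{jumps} at time $t$ if $\phi_{ib}(t)>R\max_{j<t}\phi_{ib}(j)$. If it
jumps $k$ times up to time $T$, then $R^k\le\gamma^{-2mNT}$, so $k\le T/(2mN)$.
There are $mN$ pairs. Thus at least half of the times have no jump.

Let $t$ be such a time. For each $(i,b)$ choose $j<t$ with
$\phi_{ib}(t)\le R\phi_{ib}(j)$. By \eqref{growth} and Lemma~\ref{lem-persist},
\begin{align*}
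 C_i(x^{t+1},w)\,w_{ib}\,r^t_{ib}
 &\le R\,2^{-(t-j)}\gamma^{N(t-j)}\,C_i(x^{j+1},w)\,w_{ib}\,r^j_{ib}\\
 &\le R\,2^{-(t-j)}\,W(x^t,w,z_j)\\
 &=R\,2^{-(t-j)}\bigl(W(x^t,w,z_t)+(z_t-z_j)\Delta(x^t,w)\bigr)\\
 &\le R\,W(x^t,w,z_t-H_t).
\end{align*}
The last step uses $W(x^t,w,z_t)\ge0$ and $2^{-(t-j)}(z_t-z_j)\le H_t$. By
\eqref{identity}, summing over $(i,b)$ gives \eqref{regular}.
\end{proof}

A \emph{plateau} of \emph{height} $z$ and \emph{rise} $\omega\ge0$ is a tuple
$(z,\omega,x,w)$, where $x$ is a fully mixed stationary strategy of Player~I and
$w$ is a stationary strategy of Player~II, such that
\begin{align}
 W(x,y,z)&\ge0&&\text{for all pure stationary strategies }y,\label{P1}\\
 W(x',w,z+\omega)&\le0&&\text{for all weights $x'$ with }x/2\le x'\le2x.\label{P2}
\end{align}
By Lemma~\ref{lem-forms}(c), the first condition says that the probabilities
guaranteed by $x$ sum to at least $z$. The second implies that $w$ holds every
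strategy within a factor two of $x$ to a sum of at most $z+\omega$. By linearity,
\eqref{P1} extends to all stationary $y$.

\begin{lemma}\label{lem-plateau}
Let $K=2mNR\gamma^{-N}$. If $t$ is regular, there is a plateau of height $z_t$
and rise $(4K+4)^NH_t$.
\end{lemma}
\begin{proof}
At each position we construct a number $\sigma_i\ge0$, a distribution $y_i$ and
weights $w_i\ge y_i$ such that
\begin{equation}\label{dual}
 y_i\cdot s_i(x_i^t,v^t)=0,\qquad y_i\cdot r_i^t\ge\gamma\sigma_i,\qquad
 w_i\cdot s_i(p,v^t)\le\sigma_i\ \text{ for all distributions }p.
\end{equation}
If $g_i(v^t)=0$, let $\sigma_i=0$ and let $y_i=w_i$ be an optimal strategy of the
column player in $A_i(v^t)$. Then \eqref{dual} holds because
$x_i^{t+1}=x_i^t\in I_i(v^t)$.

Otherwise, use \eqref{bellman} to find a column $b$ with $s_{ib}(x_i^t,v^t)=0$,
and let $y_i$ play $b$. Put
\[
 \sigma_i=\max\{s_{ib}(p,v^t):p\in I_i(v^t)\}.
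\]
Centrality gives $r^t_{ib}\ge\gamma\sigma_i$. Linear programming duality gives
multipliers $\lambda\in\mathbb R^m_{\ge0}$ for the constraints $s_i(p,v^t)\ge0$
such that $(y_i+\lambda)\cdot s_i(p,v^t)\le\sigma_i$ for all distributions $p$.
Take $w_i=y_i+\lambda$.

We apply regularity to the weights $w'=w+Ky$. The added weight contributes
nothing to the gains of $x^t$, but a large amount to those of $x^{t+1}$. Write
$S(x,w)=\sum_i\sigma_iC_i(x,w)$. By \eqref{identity}, \eqref{dual} and
$x^{t+1}\ge\gamma x^t$,
\begin{align*}
 W(x^{t+1},w',z_t)&\ge\gamma^{N-1}\cdot K\gamma\,S(x^t,w')=2mNR\,S(x^t,w'),\\
 W(x^t,w',z_t-H_t)&\le S(x^t,w')+H_t\,\Delta(x^t,w').
\end{align*}
So \eqref{regular} yields $S(x^t,w')\le H_t\Delta(x^t,w')$. Since
$w\le w'\le(K+1)w$, Lemma~\ref{lem-forms}(a) gives
\[
 S(x^t,w)\le(K+1)^NH_t\,\Delta(x^t,w).
\]

Now let $x^t/2\le x'\le2x^t$. Each $x_i'$ has total weight at most $2$, so
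$w_i\cdot s_i(x_i',v^t)\le2\sigma_i$. Therefore
\[
 W(x',w,z_t)\le2S(x',w)\le2^NS(x^t,w)\le(4K+4)^NH_t\,\Delta(x',w).
\]
This is \eqref{P2} for $x=x^t$. It remains true when each $w_i$ is scaled to a
distribution. Condition \eqref{P1} follows from \eqref{bellman} and
\eqref{identity}.
\end{proof}

\subsection{The heights of plateaus}

The last step concerns only the game. We use two classical results.

\emph{Quantifier elimination} \cite{Renegar,BPR}. Consider a first-order formula
over the reals with two free variables and two blocks of at most $n$ quantified
variables each. Suppose that it involves at most $k\ge2$ real polynomials, each
of degree at most $k$. Then it is equivalent to a quantifier-free formula with
$k^{O(n^2)}$ polynomials of degree $k^{O(n^2)}$. These bounds do not depend on
the coefficients.

\emph{Bloch's theorem} \cite[Chapter~XII]{Conway}. If $h$ is holomorphic on a
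disc with center $\zeta$ and radius $r$, then its image contains a disc of radius
$r|h'(\zeta)|/72$.

\begin{lemma}\label{lem-heights}
There is a number $D=2^{O((mN)^3)}$ with the following property. For every finite
family of plateaus there is a set $Z$ of at most $D$ real numbers such that
$\dist(z,Z)\le D\omega$ for each member $(z,\omega,x,w)$ of the family.
\end{lemma}
\begin{proof}
We follow the plateau of least rise as the height varies, and show that its
strategy changes slowly except near a few heights.

Choose $\theta>0$ such that every member of the family has all $x_{ia}\ge\theta$
and $|z|,\omega\le1/\theta$. Let $\mathcal K$ be the set of all plateaus that obey
these bounds. It is compact. Since $W$ is affine in each coordinate of $x'$,
condition \eqref{P2} need only be checked at the $2^{mN}$ corners of the box.
Thus $\mathcal K$ is defined by $2^{O(mN)}$ polynomial inequalities of degree at
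most $2N+1$ in $2mN+2$ variables.

For each height $z$ that occurs in $\mathcal K$, let $(\omega(z),x(z),w(z))$ be
the lexicographically least point of $\mathcal K$ of that height, with the rise
compared first. The graph $\Gamma_{ia}=\{(z,\xi):\xi=x_{ia}(z)\}$ is defined by a
formula with one existential and one universal block of $O(mN)$ variables. By
quantifier elimination, it is defined by the signs of $2^{O((mN)^3)}$ non-zero
polynomials of degree $2^{O((mN)^3)}$. A graph has empty interior, so each of its
points is a zero of one of these polynomials.

Collect these polynomials for all $i,a$, and add the polynomial $\xi$. Let
$Q(z,\xi)$ be the product of their distinct irreducible factors over $\mathbb R$.
Its degree $d$ is $2^{O((mN)^3)}$. As $Q$ is square-free, the resultant of $Q$
and $\partial Q/\partial\xi$ with respect to $\xi$ is a non-zero polynomial in
$z$, of degree at most $2d^2$. Let $Z$ consist of $0$ and the real parts of its
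complex roots.

Take a member of the family with height $z$ and rise $\omega$. We may assume that
$\rho=\dist(z,Z)>0$. Let $U$ be the open complex disc with center $z$ and radius
$\rho$. For $\zeta\in U$, the polynomial $Q(\zeta,\cdot)$ has constant degree and
simple roots. These roots form holomorphic branches on $U$ that never meet. Fix
$i,a$, and let $\psi$ be the branch with $\psi(z)=x_{ia}(z)>0$. It has two
properties.

First, $\psi$ agrees with $x_{ia}$ on the real interval $J=(z-\rho,z+\rho)$.
Indeed, $\psi$ is real on $J$, since $\overline{\psi(\bar\zeta)}$ is a branch
through the same point. One irreducible factor of $Q$ vanishes identically along
$\psi$. No other factor vanishes anywhere along it, since the roots are simple.
So the polynomials defining $\Gamma_{ia}$ have constant signs along $\psi$ over
$J$, and this whole arc lies in $\Gamma_{ia}$. In particular, every height in $J$
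occurs in $\mathcal K$.

Second, $\psi$ changes slowly on a logarithmic scale. It never meets the zero
branch, so it has a holomorphic logarithm $h$ on $U$. Unless $\psi$ is constant,
it takes each value $c$ at most $d$ times. This is because either $Q(\cdot,c)$
has at most $d$ roots, or the constant $c$ is another branch, which $\psi$ never
meets. A disc of radius greater than $\pi d$ contains $d+1$ points with the same
exponential, so $h(U)$ contains no such disc. Bloch's theorem now gives
\[
 |h'(\zeta)|\le144\pi d/\rho\qquad\text{whenever }|\zeta-z|\le\rho/2.
\]
This also holds if $\psi$ is constant.

Let $z'=z+\rho/(1000d)$. Then $|h(z')-h(z)|\le0.144\pi<\ln2$. As this holds for
all $i,a$, we have $x(z)/2\le x(z')\le2x(z)$. Condition \eqref{P1} at height $z'$
and condition \eqref{P2} at height $z$ give
\[
 W(x(z'),w(z),z')\ \ge\ 0\ \ge\ W(x(z'),w(z),z+\omega(z)).
\]
Since $\Delta(x(z'),w(z))>0$, it follows that $z'\le z+\omega(z)\le z+\omega$.
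Thus $\rho\le1000d\,\omega$, and we may take $D=1000d^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-main}]
By Lemma~\ref{lem-regular}, at least half of the iterations up to $T$ are
regular. Apply Lemma~\ref{lem-heights} to the plateaus that
Lemma~\ref{lem-plateau} provides for them. The claim follows with
$E=D(4K+4)^N$, because $(4K+4)^N=(1/\gamma)^{O(m^2N^3)}$ and $\gamma\le1/2$.
\end{proof}

\end{document}
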